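\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\title{Littlestone and VC-dimension of zero sets from one triangular matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\oa}{\overline{a}}
\newcommand{\of}{\overline{f}}
\newcommand{\ozero}{\overline{0}}
\newcommand{\Cf}{\CC_{\of}}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\vcdim}{VCdim}

\begin{document}

\begin{abstract}
    We give a short proof of the theorem of Guingona, Kolesnikov, Nierwinski, and Soucy that the zero sets of the non-zero members of a $d$-dimensional space of functions form a family of VC-dimension and Littlestone dimension $d-1$. Both the upper and the lower bound come from one lemma about a triangular matrix. Their two results on maximality follow from the same lemma, without the Sauer--Shelah lemma or its analogue for trees.
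\end{abstract}

\maketitle

\section{Introduction}

A space of functions gives rise to set systems whose complexity is governed by its linear dimension. The classical case is that of the sets $\{x : g(x) > 0\}$, with $g$ ranging over a $d$-dimensional space of real functions. These have VC-dimension $d$ (see \cite{Cover} or \cite{Dudley}), and Floyd \cite{Floyd} and Johnson \cite{Johnson} give conditions under which they meet the Sauer--Shelah bound. Guingona, Kolesnikov, Nierwinski, and Soucy \cite{GKNS} treat the sets $\{x : g(x) = 0\}$, with $g \neq 0$, over an arbitrary field. Their main theorem is that both the VC-dimension and the Littlestone dimension equal $d-1$.

Moran and Yan \cite{MY} record the corresponding fact for families of subspaces as folklore. The standard proof of such facts has two separate halves. For the upper bound, one tracks the span of the positive examples, or uses induction on the dimension of the parameter space, as is done for a related class in \cite[Lemma A.4]{BBFLS}. For the lower bound, one shatters linearly independent vectors. In the case of zero sets, these vectors have to be produced from independent \emph{functions}, by duality or by the elimination in \cite[Lemma 3.7]{GKNS}, and are then shattered with a dual basis.

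Here one lemma does the work of both halves. We consider sequences of points, called staircases, on which the values of suitable functions form a triangular matrix. A well-labeled tree contains a staircase, which gives the upper bound, and a longest staircase gives the lower bound. No induction on $d$, duality, or learning algorithm is needed. The standard proof is already short, so the larger saving is in the results on maximality. These no longer require the span injective families of \cite[Section 5]{GKNS}, the Sauer--Shelah lemma, or Bhaskar's version of that lemma for trees \cite{Bhaskar}.

The ingredients are familiar. Staircases are a case of the sequences that define the eluder dimension of Russo and Van Roy \cite{RVR}, in the combinatorial form studied by Li, Kamath, Foster, and Srebro \cite{LKFS}, who bound their length for parities by linear independence. The triangular criterion is a standard tool \cite{BF}. The code in Section \ref{Section_Shatter} is in essence the list of mistakes of the closure algorithm \cite{HSW}, and Ben-David, P\'al, and Shalev-Shwartz \cite{BPS} count labelings by such lists. From \cite{GKNS} we keep the use of the all-ones branch, the recursive choice and padding in Proposition \ref{Proposition_Maximal}, and the pigeonhole strategy in Proposition \ref{Proposition_NotMaximal}. What this note adds is the reduction of all the algebra to Lemma \ref{Lemma_Staircase}.

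We prove the following, which are Theorem 3.10, Corollary 4.5, and Theorem 5.6 of \cite{GKNS}. Let $\of = (f_0, \dots, f_{d-1})$ be a tuple of functions from a set $X$ to a field $F$, and let $\Cf$ consist of the zero sets of their non-trivial linear combinations. In the last two statements, $d \ge 2$.
\begin{description}
    \item[Theorem \ref{Theorem_Main}] For linearly independent $f_0, \dots, f_{d-1}$, both dimensions of $\Cf$ equal $d-1$.
    \item[Proposition \ref{Proposition_Maximal}] If finitely many proper subspaces of $F^d$ cannot cover $\of(X)$, then $\Cf$ is maximal of Littlestone dimension $d-1$.
    \item[Theorem \ref{Theorem_Maximal}] The same condition is necessary and sufficient for $\Cf$ to be maximal of VC-dimension $d-1$.
\end{description}

\section{Preliminaries}

We write $\NN = \{0, 1, 2, \dots\}$ and $[n] = \{0, \dots, n-1\}$. The number of subsets of $[n]$ with fewer than $d$ elements is denoted by $\binom{n}{<d}$. For a binary string $\tau$, the string of its first $k$ entries $\tau(0), \dots, \tau(k-1)$ is $\tau|_k$. The string of $k$ ones is $1^k$. In this section, $\CC$ is any family of subsets of a set $X$.

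\begin{definition}
    A \emph{labeled tree} $T$ of depth $n$ assigns a point $T(\sigma) \in X$ to each binary string $\sigma$ of length less than $n$, and a set $T(\tau) \in \CC$ to each binary string $\tau$ of length $n$. The latter strings are the \emph{leaves}. Each $A \subseteq X$ \emph{reaches} exactly one leaf $\tau$, the one determined by
    \[
        \tau(k) = 1 \Longleftrightarrow T(\tau|_k) \in A \qquad (k < n).
    \]
    A leaf $\tau$ is \emph{well-labeled} if $T(\tau)$ reaches $\tau$. The tree is \emph{level-balanced} if the point $T(\sigma)$ depends only on the length of $\sigma$.
\end{definition}

\begin{definition}
    Let $\rho_{\CC}(n)$ be the greatest number of well-labeled leaves in a labeled tree of depth $n$ (zero if there is no tree). The \emph{Littlestone dimension} $\ldim(\CC)$ is the supremum of those $n$ with $\rho_{\CC}(n) = 2^n$. Allowing only level-balanced trees gives $\pi_{\CC}(n)$ and the \emph{VC-dimension} $\vcdim(\CC)$. We call $\rho_{\CC}$ and $\pi_{\CC}$ the \emph{shatter functions}.

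    The family $\CC$ is \emph{maximal of VC-dimension $d-1$} if $\pi_{\CC}(n) = \binom{n}{<d}$ for all $n \ge d-1$. It is \emph{maximal of Littlestone dimension $d-1$} if the same holds for $\rho_{\CC}$.
\end{definition}

\begin{remark}\label{Remark_Traces}
    By definition, $\pi_{\CC} \le \rho_{\CC}$ and $\vcdim(\CC) \le \ldim(\CC)$. The points of a level-balanced tree form a sequence $(y_0, \dots, y_{n-1})$, possibly with repetitions. The leaf that $A$ reaches is the indicator of $\{k \in [n] : y_k \in A\}$, which we call the \emph{trace} of $A$. Thus $\pi_{\CC}(n)$ is the greatest number of traces of members of $\CC$ on a sequence of $n$ points.
\end{remark}

\section{The two dimensions of a family of zero sets.}

For the rest of the paper, fix a set $X$, a field $F$, an integer $d \ge 1$, and a map $\of = (f_0, \dots, f_{d-1}) : X \to F^d$. For $\oa \in F^d$, write $\oa \cdot \of = \sum_{i<d} a_i f_i$, and put
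\[
    Z_{\oa} = \{x \in X : \oa \cdot \of(x) = 0\}, \qquad
    \Cf = \{Z_{\oa} : \oa \in F^d,\ \oa \neq \ozero\}.
\]
Linear independence of $f_0, \dots, f_{d-1}$ means exactly that $X \notin \Cf$. It is assumed only where stated. A sequence \emph{lies in} a set if all of its terms belong to that set.

\begin{definition}
    A sequence $(x_0, \dots, x_{m-1})$ of points of $X$ is a \emph{staircase} if, for each $k < m$, some member of $\Cf$ contains $x_0, \dots, x_{k-1}$ but not $x_k$.
\end{definition}

In other words, staircases are built from the empty sequence by the following rule:
\begin{equation}\label{Equation_Extend}
    \parbox{0.8\textwidth}{if a staircase $s$ lies in $A \in \Cf$ and $x \in X \setminus A$, then $(s,x)$ is a staircase.} \tag{$*$}
\end{equation}

\begin{lemma}\label{Lemma_Staircase}
    Let $(x_0, \dots, x_{m-1})$ be a staircase. Then the linear map
    \[
        E : F^d \to F^m, \qquad E(\oa) = \bigl(\oa \cdot \of(x_0), \dots, \oa \cdot \of(x_{m-1})\bigr),
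    \]
    is onto. Hence $m \le d$, and the staircase lies in a member of $\Cf$ if and only if $m < d$.
\end{lemma}

\begin{proof}
    For each $k < m$, the image of $E$ contains a vector whose first non-zero entry is in position $k$. These vectors form a triangular matrix with non-zero diagonal, so they span $F^m$. Thus $E$ is onto and $\dim \ker E = d - m$. Finally, the staircase lies in $Z_{\oa}$ exactly when $\oa \in \ker E$.
\end{proof}

For the main theorem we apply the lemma twice, to a branch of a tree and to a longest staircase.

\begin{theorem}\label{Theorem_Main}
    If $f_0, \dots, f_{d-1}$ are linearly independent, then
    \[
        \vcdim(\Cf) = \ldim(\Cf) = d-1.
    \]
\end{theorem}

\begin{proof}
    Let $T$ be a tree of depth $n$ with all leaves well-labeled. The sequence $(T(1^k))_{k<n}$ is a staircase, since the label of any leaf beginning with $1^k 0$ omits $T(1^k)$ and contains the earlier terms. It lies in $T(1^n)$, so $n < d$ by Lemma \ref{Lemma_Staircase}. Thus $\vcdim(\Cf) \le \ldim(\Cf) \le d-1$.

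    Now let $(x_0, \dots, x_{m-1})$ be a longest staircase. By \eqref{Equation_Extend} and $X \notin \Cf$, it lies in no member of $\Cf$, so $m = d$ by the lemma. Given $I \subseteq [d-1]$, choose $\oa$ such that $E(\oa)$ is $0$ on $I$ and $1$ on $[d] \setminus I$. The last entry is $1$, so $\oa \neq \ozero$, and $Z_{\oa}$ has trace $I$ on $(x_0, \dots, x_{d-2})$. Thus $\vcdim(\Cf) \ge d-1$.
\end{proof}

\section{The two shatter functions of a family of zero sets.}\label{Section_Shatter}

We next count well-labeled leaves, by collecting a staircase on the way to each leaf.

\begin{definition}
    Let $\tau$ be a leaf of a labeled tree $T$ of depth $n$. Start with the empty staircase $s$, and visit the points $x = T(\tau|_k)$ for $k = 0, \dots, n-1$ in turn. Whenever $\tau(k) = 1$ and $(s,x)$ is a staircase, replace $s$ by $(s,x)$ and record $k$. Let $s(\tau)$ be the final staircase. The set $I(\tau) \subseteq [n]$ of recorded indices is the \emph{code} of $\tau$.
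\end{definition}

\begin{lemma}\label{Lemma_Code}
    The well-labeled leaves of a tree have distinct codes, each with fewer than $d$ elements. Hence $\rho_{\Cf}(n) \le \binom{n}{<d}$ for all $n$.
\end{lemma}

\begin{proof}
    If $\tau$ is well-labeled, then $s(\tau)$ lies in $T(\tau)$, so $|I(\tau)| < d$ by Lemma \ref{Lemma_Staircase}. Suppose that well-labeled leaves $\tau$ and $\tau'$ first differ at $k$, with $\tau(k) = 1$ and $\tau'(k) = 0$. Both walks arrive at step $k$ with the same $s$ and $x$. The set $T(\tau')$ contains the terms of $s$ and omits $x$, so $(s,x)$ is a staircase by \eqref{Equation_Extend}. Therefore $k \in I(\tau) \setminus I(\tau')$.
\end{proof}

\begin{remark}\label{Remark_Cover}
    The maximal proper subspaces of $F^d$ are the hyperplanes, and their preimages under $\of$ are the members of $\Cf$. So $\of(X)$ is covered by finitely many proper subspaces if and only if $X$ is covered by finitely many members of $\Cf$.
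\end{remark}

When there is no such cover, one new point can extend any finite collection of staircases of length less than $d$. This makes the bound of Lemma \ref{Lemma_Code} sharp.

\begin{proposition}\label{Proposition_Maximal}
    Suppose that finitely many proper subspaces of $F^d$ cannot cover $\of(X)$. Then $\Cf$ is maximal of VC-dimension $d-1$ and maximal of Littlestone dimension $d-1$.
\end{proposition}

\begin{proof}
    We choose $y_0, y_1, \dots$ so that every subsequence of at most $d$ terms is a staircase. Suppose that $y_0, \dots, y_{n-1}$ have been chosen. By Lemma \ref{Lemma_Staircase}, each subsequence $s$ with fewer than $d$ terms, including the empty one, lies in some $A_s \in \Cf$. By Remark \ref{Remark_Cover}, we can take $y_n$ outside all the sets $A_s$. Each $(s, y_n)$ is then a staircase by \eqref{Equation_Extend}.

    By Lemma \ref{Lemma_Staircase}, any $d-1$ terms of this sequence lie in a member of $\Cf$, and that member contains no further term. Given $I \subseteq [n]$ with $|I| < d$, add indices from $\NN \setminus [n]$ until there are $d-1$. The corresponding member of $\Cf$ has trace $I$ on $(y_0, \dots, y_{n-1})$. Together with Lemma \ref{Lemma_Code}, this gives
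    \[
        \binom{n}{<d} \le \pi_{\Cf}(n) \le \rho_{\Cf}(n) \le \binom{n}{<d}. \qedhere
    \]
\end{proof}

\section{Maximal families of zero sets.}

For the converse, we show that a finite cover forces some codes to go unused.

\begin{proposition}\label{Proposition_NotMaximal}
    Suppose that $d \ge 2$ and that $X$ is covered by $r \ge 1$ members of $\Cf$. Then $\pi_{\Cf}(n) < \binom{n}{<d}$ for all $n > r(d-1)$.
\end{proposition}

\begin{proof}
    We may assume $X \neq \emptyset$. Take a sequence $(y_0, \dots, y_{n-1})$ with $\pi_{\Cf}(n)$ traces. Some $d$ of its terms lie in a single member $B$ of the cover. Reordering does not change the number of traces, so we may assume that these are $y_0, \dots, y_{d-1}$. Let $T$ be a level-balanced tree on this sequence with $\pi_{\Cf}(n)$ well-labeled leaves.

    Suppose that the code of a well-labeled leaf $\tau$ is a $(d-1)$-element subset of $[d]$. Then $s(\tau)$ lies in both $T(\tau)$ and $B$. By \eqref{Equation_Extend}, a point belonging to just one of these sets would extend $s(\tau)$ to a staircase of length $d$ lying in that set, contrary to Lemma \ref{Lemma_Staircase}. So $T(\tau) = B$, and $\tau$ is the unique leaf that $B$ reaches. But $[d]$ has $d \ge 2$ subsets of size $d-1$, so at least one of them is not the code of a well-labeled leaf. The strict inequality now follows from Lemma \ref{Lemma_Code}.
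\end{proof}

\begin{theorem}\label{Theorem_Maximal}
    For $d \ge 2$ and any $\of : X \to F^d$, these conditions are equivalent:
    \begin{enumerate}
        \item $\Cf$ is maximal of VC-dimension $d-1$;
        \item finitely many proper subspaces of $F^d$ cannot cover $\of(X)$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    If (2) holds, apply Proposition \ref{Proposition_Maximal}. If (2) fails, then (1) fails by Remark \ref{Remark_Cover} and Proposition \ref{Proposition_NotMaximal}.
\end{proof}

\section{Conclusion}

All three results rest on the fact that the values of $\oa \cdot \of$ can be prescribed freely on a staircase. For polynomials in one variable, this fact is classical.

\begin{example}
    Let $X = F$ have at least $d \ge 2$ elements, and let $\of(x) = (1, x, \dots, x^{d-1})$. The staircases are the sequences of at most $d$ distinct points, as witnessed by the polynomials $\prod_{j<k} (x - x_j)$, and Lemma \ref{Lemma_Staircase} is Newton interpolation. Every member of $\Cf$ has fewer than $d$ points, so $X \notin \Cf$ and both dimensions equal $d-1$. The members of $\Cf$ are finite and cover $X$. By Theorem \ref{Theorem_Maximal}, $\Cf$ is therefore maximal of VC-dimension $d-1$ exactly when $F$ is infinite.
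\end{example}

The proof of Proposition \ref{Proposition_NotMaximal} reorders the levels of a tree, which is possible because the tree is level-balanced. Some such restriction is unavoidable, since by \cite[Example 5.7]{GKNS} a finite cover does not rule out maximality in Littlestone dimension. By Lemma \ref{Lemma_Code}, that kind of maximality holds exactly when, for each $n \ge d-1$, the well-labeled leaves of some tree of depth $n$ use every code of size less than $d$. What does this condition say about the geometry of $\of(X)$?

\end{document}
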